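# Counting Adversarial Policies: Near-Tight Round Bounds for Provable Defense in RL with an Exact Attack Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training in reinforcement learning alternates between training an adversarial policy and retraining the victim. We ask how many such rounds a provable defense needs. We consider finite discounted Markov games in which the attacker controls the other agent with probability $\epsilon$ at each step. In a round, the defender submits a policy that is stationary after its first step. An exact oracle returns an attack that is optimal from every state, together with the dynamics it induces for the victim.

Let $k=1+\epsilon\gamma/(1-\gamma)$, where $\gamma$ is the discount factor, and let $A$ be the number of victim actions. We show that $\tilde O(k^2/\delta^2)$ rounds suffice to come within $\delta$ of the best normalized worst-case value. The bound is polylogarithmic in the numbers of states and victim actions. It involves neither the number of attacker actions nor a mismatch coefficient. Conversely, for $k\ge32$, $A\ge64$ and $\delta\le1/32$, every randomized defender needs $\Omega(k\min\{A,k/\delta^2\})$ rounds in the worst case. This is tight up to logarithms when $A\ge k/\delta^2$, and throughout that range when $\epsilon=1$. Finally, an arbitrarily weak attacker suffices to defend against full control in $\tilde O((1-\gamma)^{-2}\delta^{-2})$ rounds, provided it may build on earlier attacks.

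## 1 Introduction

A well-trained reinforcement learning (RL) agent can be defeated by another agent that follows an *adversarial policy* (Gleave et al., 2020). The usual remedy is a loop: train an attack, retrain the victim, and attack again. Each pass costs a complete RL run, and fresh attacks may still succeed after many passes (Tseng et al., 2025).

Liu et al. (2024) gave this loop a theoretical basis. Their attacker has a *budget* $\epsilon$, the probability that it controls the other agent at a given step. Their first algorithm computes an optimal attack and then takes one gradient step on the victim. They state that it reaches accuracy $\delta$ after $\delta^{-2}$ times a polynomial number of attacks. The polynomial involves the number of states, the sizes of both action sets, the horizon $H=1/(1-\gamma)$ and a distribution mismatch coefficient.

That guarantee leaves the real cost of a defense open. Must the number of attacks grow polynomially with the size of the game? How much does partial control help the defender? Does a stronger attacker teach the victim faster? These questions call for lower bounds against all retraining procedures. The only such bound we know comes from nonsmooth convex optimization. It is of order $\min\{A,\delta^{-2}\}$ up to logarithms and does not grow with the horizon.

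We answer the questions for an exact attack oracle that is optimal from every state. The defender may give the victim a special first move. The governing quantity is

$$k=1+\frac{\epsilon\gamma}{1-\gamma}\le H,$$

which is one plus the expected number of hijacked transitions in an episode. Values are normalized to $[0,1]$. Our contributions are as follows.

**(1)** We give a defense that uses $\tilde O(k^2/\delta^2)$ rounds. A simpler version uses $\tilde O(H^2/\delta^2)$ rounds with no dependence on the number of states. The textbook combination of strategy iteration and multiplicative weights gives $\tilde O(H^3/\delta^2)$.

**(2)** For $k\ge32$, $A\ge64$ and $\delta\le1/32$, we prove a lower bound of $\Omega(k\min\{A,k/\delta^2\})$ against all randomized defenders. It holds even if the defender chooses the attacker's strength in each round. Under full control, the round complexity in this range is $\tilde\Theta(H\min\{A,H/\delta^2\})$.

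**(3)** We show that robustness can be amplified. Suppose each new attack can deviate from previously found attacks only with a fixed probability $\epsilon'>0$. Then $\tilde O(H^2/\delta^2)$ rounds still give a defense against full control, however small $\epsilon'$ is.

## 2 Preliminaries

A victim $\nu$ and another agent $\alpha$ play a finite Markov game. It has $S$ states, $A\ge2$ victim actions, transitions $P(s'\mid s,a,b)$, victim rewards $r(s,a,b)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. The actions $b$ of $\alpha$ may depend on the state; duplicating actions removes this dependence. The victim's value is $(1-\gamma)\mathbb E\sum_t\gamma^tr_t$.

Agent $\alpha$ has a benign stationary policy $\hat\pi_\alpha$. Under an attack $\beta$ with budget $\epsilon\in(0,1]$, it follows $(1-\epsilon)\hat\pi_\alpha+\epsilon\beta$. Let $\hat r(s,a)$ and $\hat P(\cdot\mid s,a)$ be the rewards and transitions averaged over $\hat\pi_\alpha$. For a vector $U$ of continuation values, write $P_bU(s,a)=\sum_{s'}P(s'\mid s,a,b)U(s')$, and define

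$$R_b(s,a)=(1-\epsilon)\hat r(s,a)+\epsilon r(s,a,b),$$

$$Q_{s,b}(U)(a)=(1-\gamma)R_b(s,a)+\gamma(1-\epsilon)\hat PU(s,a)+\gamma\epsilon P_bU(s,a).$$

For a stationary victim policy $x=(x_s)_s$, let

$$(F_xU)(s)=\min_b\langle x_s,Q_{s,b}(U)\rangle .$$

A minimizing $b$ is called *greedy against $x$ at $U$*. This notion depends on neither $\epsilon$ nor $\hat\pi_\alpha$. Inequalities, maxima and scalar functions act on vectors coordinatewise.

We use the following standard facts (Shapley, 1953; Puterman, 1994).

- $F_x$ is monotone, and $F_x(U+c)=F_xU+\gamma c$ for constants $c$.
- Its unique fixed point $V_x$ is the worst-case value of $x$ from each state. If $F_xU\ge U$, then $V_x\ge U$.
- Some stationary $\pi^\star$ maximizes the worst-case value at all states simultaneously. We write $V^\star=V_{\pi^\star}$.

**Definition 1 (Robustness).** A victim policy is *$\delta$-robust* if its worst-case value from $\rho$ is at least $\langle\rho,V^\star\rangle-\delta$.

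## 3 An attack-and-retrain formulation

**Problem description.** The defender knows the states, its own actions, $\gamma$, $\epsilon$, $\rho$ and the benign model $(\hat r,\hat P)$. It learns what else $\alpha$ can do only from attacks. The *column* of action $b$ at state $s$ is the list

$$\big(r(s,a,b),\,P(\cdot\mid s,a,b)\big)_a .$$

The columns used by a stationary attack form the single-agent MDP that the victim faces when $\alpha$ executes it. We give these columns to the defender and allow unlimited computation, so that only attacks are counted.

**Definition 2 (Round).** In a *basic round*, the defender submits stationary policies $(x,\pi)$. The victim uses $x$ for its first move and $\pi$ afterwards. The oracle computes a deterministic attack that is optimal from every initial state:

- its first rule $\beta_0$ is greedy against $x$ at $V_\pi$;
- its later rule $\beta$ is greedy against $\pi$ at $V_\pi$.

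The defender receives the columns of $\beta_0(s)$ and $\beta(s)$ for all $s$.

A round is *stationary* if $x=\pi$. In a *flexible round*, the defender also names a training budget $\epsilon'\in(0,1]$ and a reference policy $\mu$. At each state, $\mu$ mixes the benign policy with previously returned actions. The oracle answers as above with $(\epsilon',\mu)$ in place of $(\epsilon,\hat\pi_\alpha)$.

Ties may be broken arbitrarily, possibly using earlier rounds. A defender must succeed under every such oracle. After one basic round, it can compute $V_\pi$ by solving a linear system.

**(a) Effects of the attack budget.** Between two hijacked steps, the victim moves in an MDP that the defender already knows. To use this, put

$$\bar\gamma=\gamma(1-\epsilon),\qquad \lambda=\frac{\gamma\epsilon}{1-\bar\gamma}=1-\frac1k,$$

$$g_{s,b}(U)=(1-\lambda)R_b(s,\cdot)+\lambda P_bU(s,\cdot).$$

Then

$$Q_{s,b}(U)=(1-\bar\gamma)\,g_{s,b}(U)+\bar\gamma\,\hat PU(s,\cdot).\tag{1}$$

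Let $d^x_z$ be the normalized state-action occupancy of $x$ in the benign MDP, started at $z$ and discounted by $\bar\gamma$. Write $d_z^x(s)$ for its state marginal, and define

$$(\Phi_xU)(z)=\sum_s d^x_z(s)\min_b\langle x_s,g_{s,b}(U)\rangle .$$

This is the value of following $x$ through the first hijacked step and then receiving $U$.

**Proposition 1 (The budget sets the effective horizon).** *The map $\Phi_x$ is monotone, $\Phi_x(U+c)=\Phi_xU+\lambda c$, and $\Phi_xV_x=V_x$. If $W\ge\max\{U,\Phi_xU\}$, then $F_xW\ge\Phi_xU$.*

**(b) Comparison with the min oracle.** When $\rho$ has full support, an exactly optimal attack on a stationary victim is optimal from every state. The min oracle of Liu et al. (2024) then corresponds to a stationary round. The victim's policy gradient can be computed from the returned columns. A basic round adds only the special first move.

**(c) Connection to robust MDPs.** For $\epsilon=1$, the game is an $s$-rectangular robust MDP whose uncertainty sets are the convex hulls of the columns (see Grand-Clément, 2026). A stationary round is one robust policy evaluation that returns a worst-case model.

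## 4 Improved adversarial training with few rounds

**On the difficulty of saving a horizon factor.** Strategy iteration (Hoffman and Karp, 1966) takes about $H$ phases. Each phase solves a matrix game at every state, and one basic round serves all states at once. Errors accumulate over $H$ steps, so the direct analysis asks for accuracy $\delta/H$ in each matrix game. Multiplicative weights (Freund and Schapire, 1999) then takes about $H^2/\delta^2$ rounds per phase.

**Intuition for the logarithmic scale.** We measure progress through

$$\varphi(v)=\eta^{-1}\log(1+\eta v),\qquad \eta=\delta .$$

On this scale, the update $x\propto x(1+\eta q)$ has total regret at most $(\log A)/\eta$, however long it runs. Concavity lets $\varphi$ pass through the Bellman equation in the favorable direction. The distortion between $v$ and $\varphi(v)$ is therefore paid once per episode, instead of once per step.

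**Algorithm 1 (Statewise retraining).** Set $N=\lceil4H\log A/\delta^2\rceil$. Start from any stationary $\pi$ and repeat the following phase $\lceil H\log(4/\delta)\rceil$ times.

1. Let $U=V_\pi$, which the first round reveals. Let $x^1$ be uniform.
2. For $t=1,\dots,N$, submit $(x^t,\pi)$, put $q^t_s=Q_{s,\beta_0(s)}(U)$, and set $x^{t+1}_s(a)\propto x^t_s(a)(1+\eta q^t_s(a))$.
3. At each state, give $\pi_s$ the score $U(s)$ and give $x^t_s$ the score $\langle x^t_s,q^t_s\rangle$. Replace $\pi_s$ by a candidate of highest score.

**Exploiting partial control.** Proposition 1 reduces the number of phases to about $k$. However, a phase must now optimize $\Phi_xU$ from every starting state, and a round tests only one mixed action per state. We keep one learner per starting state and merge their proposals. Each learner retires once it has certified enough progress.

Let $\mathcal D_z=\{d^x_z:x\text{ stationary}\}$, a polytope known to the defender. Let $\mathrm{Proj}_z(p)$ minimize $\mathrm{KL}(d\,\|\,p)$ over $d\in\mathcal D_z$.

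**Algorithm 2 (Retraining between hijacks).** Set $\xi=\delta/(4k)$ and $\Lambda=\log(SA)/\eta$. Start from any stationary $\pi$ and repeat the following phase $\lceil k\log(4/\delta)\rceil$ times.

1. Use one round to obtain $U=V_\pi$, and set $W_0=U$. Declare every state $z$ active, with credit $0$ and $d_z=\mathrm{Proj}_z(\text{uniform})$.
2. For $t=1,2,\dots$, while some state is active:
   - Put $\omega_z=\varphi'(W_{t-1}(z))$ and $x^t_s(a)\propto\sum_{z\text{ active}}\omega_zd_z(s,a)$. Use the uniform distribution at states with zero mass.
   - Submit $(x^t,\pi)$. Put $g^t(s,\cdot)=g_{s,\beta_0(s)}(U)$ and $W_t=\max\{W_{t-1},\Phi_{x^t}U\}$.
   - For each active $z$, put $y_z=\langle d_z,g^t\rangle$ and $c_z=\varphi(W_{t-1}(z))+\xi-\varphi(y_z)$.
   - If $c_z>0$, add $c_z$ to the credit of $z$ and replace $d_z$ by $\mathrm{Proj}_z\big(d_z(1+\eta g^t)/(1+\eta y_z)\big)$. Retire $z$ if its credit exceeds $\Lambda$.
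3. At each state, give $\pi_s$ the score $U(s)$ and give $x^t_s$ the score $(\Phi_{x^t}U)(s)$. Replace $\pi_s$ by a candidate of highest score.

## 5 Theoretical analysis

Throughout, $\delta\in(0,1/2]$ and all implied constants are absolute. In each upper bound, the defender is deterministic and outputs a stationary $\pi$ with $V_\pi\ge V^\star-\delta$ at every state.

**Theorem 1 (Upper bounds).** *In every game, each of the following numbers of basic rounds suffices.*

- **(a)** $O\big(H^2\delta^{-2}\log A\,\log(1/\delta)\big)$, *using Algorithm 1.*
- **(b)** $O\big(k^2\delta^{-2}\log(2S)\log(SA)\log(1/\delta)\big)$, *using Algorithm 2.*
- **(c)** $O\big(HA\log(H/\delta)\log(1/\delta)\big)$, *using cutting planes in step 2 of Algorithm 1.*

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $\gamma$ and $\epsilon$ with $k\ge32$, and let $A\ge64$ and $\delta\le1/32$. Consider any randomized defender that uses at most*

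$$c\,k\min\{A,\;k/\delta^2\}$$

*flexible rounds. There are a game with $A$ victim actions and $\mathrm{poly}(k,A)$ states, and a valid oracle, for which its output is $\delta$-robust with probability less than $2/3$. The output policy may depend on the history.*

**Corollary 1 (Round complexity).** *Take parameters as in Theorem 2, and let $S$ be at least the number of states used there. The optimal worst-case number of basic or flexible rounds is:*

- $\tilde\Theta(k^2/\delta^2)$ *if $A\ge k/\delta^2$, up to logarithms of $S$, $A$ and $1/\delta$;*
- $\tilde\Theta(H\min\{A,H/\delta^2\})$ *if $\epsilon=1$, up to logarithms of $A$, $H$ and $1/\delta$.*

This follows from Theorems 1 and 2, since a basic round is a flexible round and $k=H$ when $\epsilon=1$.

**Theorem 3 (Robustness amplification).** *Let the target budget be $\epsilon=1$, and fix any training budget $\epsilon'\in(0,1]$. Then*

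$$O\Big(H^2\log(1/\delta)\big(\delta^{-2}\log A+\log(H/\delta)\big)\Big)$$

*flexible rounds, all with budget $\epsilon'$, suffice.*

The special first move can also be removed, at a price.

**Proposition 2 (Stationary rounds).** *For every $\epsilon$, $O\big(H^3\delta^{-2}\log A\,\log^2(H/\delta)\big)$ stationary basic rounds suffice.*

**Remark.** Liu et al. (2024) use unnormalized returns. For accuracy $\Delta=H\delta$ on that scale, the first bound of Corollary 1 reads $\tilde\Theta(k^2H^2/\Delta^2)$. Under full control it is $\tilde\Theta((1-\gamma)^{-4}\Delta^{-2})$.

**Implications.** With an exact oracle, the size of the game has little effect on the number of attacks needed. Proposition 2 shows this even for stationary victims. When the victim has many actions, the cost is quadratic in the number of hijacked steps per episode.

Theorem 2 applies to every method that sees the attacker only through rounds. This includes gradient ascent with a min oracle and robust policy gradient methods based on worst-case models. Theorems 2 and 3 also show that, for $A\ge H/\delta^2$, a full-strength attacker saves at most logarithmic factors in the worst case over a weak attacker that builds on earlier attacks.

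**Idea of the lower bound.** The hard game has about $k$ layers of rooms. The attacker offers doors to the next layer, and one door leads to a trap. To stop the attacker from offering that door forever, the victim must win a side game attached to it. Learning one side game takes about $\min\{A,k/\delta^2\}$ rounds, and there are too many doors to learn them all.

A trap is a room in which the side game of the next trap door cannot be won. Locating one trap therefore requires locating the one below it first, and the costs of the layers add up. Appendix A contains all proofs.

## 6 Related work

**Provable adversarial training.** The attack model and the min oracle are due to Liu et al. (2024), whose analysis builds on Daskalakis et al. (2020). Related best-response gradient methods include exploitability descent (Lockhart et al., 2019) and robust policy gradient (Wang et al., 2023). Their guarantees depend polynomially on the size of the game.

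Double-oracle methods retrain against a growing pool of attacks (McMahan et al., 2003; McAleer et al., 2021). Plain double oracle can take exponentially many iterations (Zhang and Sandholm, 2024). Optimistic self-play converges at rate $1/T$ (Yang and Ma, 2023), but it uses the values of all attacker actions. Recent algorithms for robust MDPs likewise take the uncertainty sets as input (Asadi et al., 2026; Zhong and Ye, 2026).

**Lower bounds.** The one-state problem is nonsmooth convex optimization (Nemirovski and Yudin, 1983). Our side games use its classical hidden-sign instances, and revealing signs one at a time follows the string-guessing view of Braun et al. (2017). The chain of traps is a form of pointer chasing (Nisan and Wigderson, 1993). Goyal and Grand-Clément (2023) prove a horizon lower bound for first-order variants of value iteration. Ha (2026) proves lower bounds for two-timescale stochastic descent-ascent. We know of no earlier bound for attack oracles in which horizon and accuracy costs multiply.

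**Algorithmic ingredients.** The multiplicative update is Prod (Cesa-Bianchi et al., 2007). Projection onto occupancy measures comes from Zimin and Neu (2013), and statewise policy switching from Chang et al. (2004). The operator $\Phi$ resembles the multi-step greedy operator of Efroni et al. (2018). Our logarithmic scale plays the role that total-variance arguments play in sample complexity (Azar et al., 2013).

## 7 Discussion and limitations

For an exact attack oracle, we have determined the number of rounds of adversarial training up to logarithms, in the regimes of Corollary 1. Several questions remain.

- The upper bounds assume attacks that are optimal from every state and columns that are known exactly. We count neither samples nor computation.
- The tight bounds use a special first move. For stationary rounds with $\epsilon=1$ and $A\ge H/\delta^2$, a gap of a factor $H$ remains.
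- For $\epsilon<1$ and $A<k/\delta^2$, our bounds need not match.
- Theorem 3 limits how far a new attack can move from old ones. It assumes that an old attack can be replayed in full as a reference policy.

# Appendix

## A Full proof

### A.1 Proof of Proposition 1

Put $f_U(s)=\min_b\langle x_s,g_{s,b}(U)\rangle$, and let $\hat P_x$ be the benign transition matrix of $x$. The map $U\mapsto f_U$ is monotone and $f_{U+c}=f_U+\lambda c$. This gives the first two claims.

By the definition of occupancy, $Y=\Phi_xU$ is the unique solution of

$$Y=(1-\bar\gamma)f_U+\bar\gamma\hat P_xY.$$

By (1), $F_xW=(1-\bar\gamma)f_W+\bar\gamma\hat P_xW$. Hence $V_x$ solves the displayed equation for $U=V_x$. Comparing the two formulas also gives $F_xW\ge Y$ whenever $W\ge\max\{U,Y\}$. ∎

### A.2 Proof of Theorem 1

We need three lemmas. On $[0,1]$, the function $\varphi$ is nonnegative, increasing, concave and 1-Lipschitz, and $v-\eta/2\le\varphi(v)\le v$.

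**Lemma 1 (Switching).** *Let $W=\max_iW^i$ for finitely many vectors $W^i$, and suppose $F_{x^i}W\ge W^i$ for all $i$. Let $\pi'$ play $x^i_s$ at $s$, for an $i$ maximizing $W^i(s)$. Then $V_{\pi'}\ge W$.*

*Proof.* At each state, $(F_{\pi'}W)(s)\ge W^i(s)=W(s)$. ∎

**Lemma 2 (Change of scale).** *For $p,R\in[0,1]$ and a random variable $X\in[0,1]$,*

$$\varphi\big((1-p)R+p\,\mathbb EX\big)\ge(1-p)R+p\,\mathbb E\varphi(X)-(1-p)\eta/2 .$$

*Proof.* Apply Jensen's inequality and then $\varphi(R)\ge R-\eta/2$. ∎

**Lemma 3 (Regret).** *Let $\mathcal D$ be a compact convex set of distributions on $M$ points, and let $d^1$ be the KL projection of the uniform distribution onto $\mathcal D$. Given $g^t\in[0,1]^M$, let $d^{t+1}$ be the KL projection of $d^t(1+\eta g^t)/(1+\eta\langle d^t,g^t\rangle)$. Then every $d\in\mathcal D$ satisfies*

$$\sum_t\varphi(\langle d^t,g^t\rangle)\ge\sum_t\langle d,\varphi(g^t)\rangle-\frac{\log M}{\eta}.$$

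*Proof.* Projecting a distribution $p$ onto $\mathcal D$ does not increase $\mathrm{KL}(d\|p)$ for $d\in\mathcal D$ (Csiszár, 1975). Thus $\mathrm{KL}(d\|d^1)\le\log M$ and

$$\mathrm{KL}(d\|d^{t+1})\le\mathrm{KL}(d\|d^t)-\eta\langle d,\varphi(g^t)\rangle+\eta\varphi(\langle d^t,g^t\rangle).$$

Sum over $t$ and use nonnegativity of KL. ∎

Define $E(\pi)=\max_s\big(V^\star(s)-\varphi(V_\pi(s))\big)$. Then $0\le E(\pi)\le1$ and $V_\pi\ge V^\star-E(\pi)$. Below, a phase starts with $\pi$, uses $U=V_\pi$, and ends with $\pi'$.

**Part (a).** The score of $x^t_s$ is $(F_{x^t}U)(s)$. Let $W$ be the vector of best scores. Since $W\ge U$, Lemma 1 gives $V_{\pi'}\ge W$.

Apply Lemma 3 at state $s$, with the whole simplex and comparator $\pi_s^\star$. Then apply Lemma 2 with $p=\gamma$. This yields

$$\frac1N\sum_t\varphi(\langle x^t_s,q^t_s\rangle)\ge\big(F_{\pi^\star}\varphi(U)\big)(s)-\frac{(1-\gamma)\eta}2-\frac{\log A}{\eta N}.\tag{2}$$

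This inequality uses only that each $q^t_s$ equals $Q_{s,b}(U)$ for some action $b$.

The left side of (2) is at most $\varphi(W(s))$. Also,

$$F_{\pi^\star}\varphi(U)\ge F_{\pi^\star}(V^\star-E(\pi))=V^\star-\gamma E(\pi).$$

Our choices of $\eta$ and $N$ therefore give

$$E(\pi')\le\gamma E(\pi)+(1-\gamma)\tfrac{3\delta}4.\tag{3}$$

After $\lceil H\log(4/\delta)\rceil$ phases, $E\le\delta$. Each phase takes $N$ rounds.

**Part (b).** *Length of a phase.* The measure $\sum_{z\text{ active}}\omega_zd_z$ satisfies the benign flow equations with initial weights $\omega_z$ on the active states. Any nonnegative solution of those equations is the occupancy of the stationary policy it induces (Puterman, 1994, Section 6.9). So this measure equals $\sum_{z\text{ active}}\omega_zd^{x^t}_z$.

Since $\beta_0$ is greedy, $\langle d^{x^t}_z,g^t\rangle=(\Phi_{x^t}U)(z)$. Therefore

$$\sum_{z\text{ active}}\omega_zy_z\le\sum_{z\text{ active}}\omega_zW_t(z).$$

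Concavity gives $\varphi(y_z)-\varphi(W_{t-1}(z))\le\omega_z(y_z-W_{t-1}(z))$. Using $\omega_z\le1$ and $W_t\ge W_{t-1}$, we obtain

$$\sum_{z\text{ active}}\Big(\max\{c_z,0\}+W_t(z)-W_{t-1}(z)\Big)\ge\xi\cdot\#\{\text{active states}\}.\tag{4}$$

Over the whole phase, one state contributes at most $\Lambda+3$ to the left side of (4). Indeed, its final credit is at most $\Lambda+1+\xi$, and $W_t(z)$ rises by at most 1. So if $S'$ states are active at some time, at most $2(\Lambda+3)/\xi$ further rounds begin with more than $S'/2$ active states. The loop therefore ends within

$$(1+\log_2S)\,\frac{2(\Lambda+3)}{\xi}=O\big(k\delta^{-2}\log(2S)\log(SA)\big)$$

rounds.

*Progress of a phase.* Let $W$ be the last $W_t$. Proposition 1 and Lemma 1 give $V_{\pi'}\ge W$.

Fix $z$, and let $I$ be the set of rounds in which $d_z$ was updated. The credit of $z$ exceeds $\Lambda$. Lemma 3, applied to the rounds in $I$, gives

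$$\Lambda<\sum_{t\in I}\Big(\varphi(W(z))+\xi-\langle d^{\pi^\star}_z,\varphi(g^t)\rangle\Big)+\Lambda .$$

So some summand is positive. For every $t$, Lemma 2 with $p=\lambda$ and Proposition 1 give

$$\langle d^{\pi^\star}_z,\varphi(g^t)\rangle\ge\big(\Phi_{\pi^\star}\varphi(U)\big)(z)-\frac{(1-\lambda)\eta}2\ge V^\star(z)-\lambda E(\pi)-\frac{(1-\lambda)\eta}2.$$

Hence $E(\pi')\le\lambda E(\pi)+(1-\lambda)\frac{3\delta}4$. After $\lceil k\log(4/\delta)\rceil$ phases, $E\le\delta$.

**Part (c).** The function $x_s\mapsto(F_xU)(s)$ is concave on a simplex of dimension $A-1$ and takes values in $[0,1]$. A round supplies its value and a supergradient at every state. After $N$ such queries, the best point of the center-of-gravity method is within $2(1-1/e)^{N/(A-1)}$ of the maximum (Bubeck, 2015, Theorem 2.1).

Take $N=O(A\log(H/\delta))$ so that this error is at most $\delta/(2H)$. Lemma 1 gives $V_{\pi'}\ge F_{\pi^\star}V_\pi-\delta/(2H)$. Thus $\lceil H\log(2/\delta)\rceil$ phases suffice. ∎

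### A.3 Proof of Theorem 2

We use centered rewards $2r-1$ and centered values $2V-1$, both in $[-1,1]$.

**Parameters.** Let $n$ be the largest power of two with $n\le\min\{A/64,\,1/(512\delta^2)\}$. Put

$$\sigma=n^{-1/2},\qquad G=\min\{\lfloor k\rfloor,\lfloor A/(2n)\rfloor\},$$

$$L=\lfloor k/32\rfloor,\qquad w=\lfloor nG/32\rfloor,\qquad m=32(L+2)Lw .$$

Then $G\ge32$, $\sigma/16>\delta$, and $nG\ge\min\{A/4,\,k/(2048\delta^2)\}$. It suffices to defeat every defender that uses $T\le Lw/2$ rounds.

**States.** There are four kinds.

- Two absorbing *terminals* $+$ and $-$ have centered rewards $1$ and $-1$.
- Absorbing *exits* $(0,j)$, for $j\in[m]$, have centered reward $0$ if $j=1$ and $\sigma$ otherwise.
- *Rooms* $(p,i)$, for $p\in[L]$ and $i\in[m]$, have centered reward $1$. We call $p$ the layer. Play starts in room $(L,1)$.
- *Corridors* $(p,i,j)$, for $j\in[m]$, have centered reward $0$. There the victim alone chooses whether to go back to $(p,i)$ or forward to $(p-1,j)$.

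**Actions in a room.** A victim action is a pair $(u,h)$. Here $u\in[G]$ is its *group*, and $h\in\{\pm1\}^n$ is a row of a fixed $n\times n$ Hadamard matrix or the negative of a row. We duplicate actions to reach $A$.

The benign action of $\alpha$ is *wait*, which leaves the state unchanged. In room $s$, agent $\alpha$ also has an action $(j,u,\ell)$ for every *door* $j\in[m]$, group $u\in[G]$ and index $\ell\in[n]$. This action has a hidden sign $\theta_{s,j,u,\ell}\in\{\pm1\}$. Against the victim action $(u',h)$, it acts as follows.

1. With probability $1/(k-1)$, play moves to terminal $-$.
2. Otherwise, if $u'=u$, then with probability $G/k$ play moves to the terminal of sign $\theta_{s,j,u,\ell}h_\ell$.
3. In all remaining cases, play moves to the corridor of $s$ with door $j$.

The $n$ actions that share $(s,j,u)$ form a *block*. The *fair action* of a block behaves in the same way, except that step 2 picks a uniformly random terminal. For any $\ell$, its column is the average of the two possible columns of $(j,u,\ell)$.

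**The random instance.** Draw all signs uniformly and independently. Set $j_0=j_L=1$. Independently draw uniform $j_1,\dots,j_{L-1}\in[m]$ and $u_1,\dots,u_L\in[G]$, which we call the *pointers*. Define the blocks

$$B_p=\big((p,j_p),\,j_{p-1},\,u_p\big),\qquad p\in[L].$$

For each $p<L$, add the fair action of $B_p$ to the game, and call room $(p,j_p)$ a *trap*. There are no other fair actions. The benign model is the same in all instances.

By (1), the Bellman equation in a room rearranges to $v(s)=(1-\lambda)+\lambda\,\mathbb E\,v(s')$, where $s'$ is the next state when the attacker's action is executed. Bellman inequalities rearrange in the same way. For every action other than wait, step 1 cancels the reward term, because $\lambda/(k-1)=1-\lambda$. The right side then equals

$$(1-2/k)\;\mathbb E\big[v(s')\mid\text{step 1 does not occur}\big].\tag{5}$$

**Lemma 4 (A good defense exists).** *In every instance, the optimal centered value at the start is at least $\sigma/8$.*

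*Proof.* Every $y\in\mathbb R^n$ with $\|y\|_2\le1$ is a convex combination of signed Hadamard rows. Indeed, its coefficients in the basis of rows have $\ell_2$ norm $\|y\|_2/\sqrt n$, and hence $\ell_1$ norm at most 1.

In a room $s$ of layer $p$, let the victim choose $u$ uniformly. Let it then choose $h$ with mean $\sigma(\theta_{s,j_{p-1},u,\ell})_\ell$, which is a unit vector. In a corridor of layer $p$, let it go back exactly when the door is $j_{p-1}$. This policy never enters a trap or exit $(0,1)$.

Put $v_p=\sigma(1/5-2p/k)$, so that $\sigma/8\le v_p\le\sigma/5$ for $0\le p\le L$. Assign $v_p$ to the non-trap rooms of layer $p$, assign $v_0$ to the exits other than $(0,1)$, and assign $\pm1$ to the terminals. Give each corridor of a non-trap room $\gamma$ times the value of the victim's destination. We check that every Bellman backup is at least the assigned value.

This is immediate at exits, terminals and corridors, and for the wait action. Against any other action, given that step 1 does not occur, step 2 ends play with probability $1/k$. Since $\gamma\ge\lambda$, we have $(1-2/k)(1-1/k)\gamma\ge1-4/k$.

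If the door is $j_{p-1}$, the terminal reached in step 2 has mean $\sigma$. So (5) is at least

$$(1-2/k)\,\sigma/k+(1-4/k)v_p\ge v_p .$$

For any other door, that mean is at least $-\sigma$. So (5) is at least

$$-\sigma/k+(1-4/k)v_{p-1}\ge v_{p-1}-2\sigma/k=v_p .$$

The assigned values are therefore lower bounds on the worst-case value of this policy. ∎

**The oracle.** The oracle reveals signs gradually. A block is *exhausted* when all its signs have been revealed. At that moment, the oracle also discloses whether the block has a fair action.

The *relaxed* action set of a room consists of:

- wait and all disclosed fair actions;
- all actions whose signs have been revealed;
- both versions of every action whose sign is unrevealed.

The convex hull of these columns contains every true column. In particular, an undisclosed fair action belongs to a block with an unrevealed sign, so it is an average of two relaxed actions.

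Given a flexible round, the oracle processes rooms in increasing order of layer. Once the values in layer $p-1$ are known, a room of layer $p$ and its corridors form an MDP for the attacker with one decision state. The oracle runs the following *search*.

> Choose an optimal relaxed action by a fixed rule. If it is known to be a true action, return it. Otherwise reveal its sign. If the chosen version is the true one, return it. If not, repeat with the updated relaxed set.

The returned action is true, and it is optimal in a set whose convex hull contains all true actions. It is therefore optimal in the true game, and it determines the value of the room and its corridors. A second search, with these values fixed, finds the greedy action against $x$. Outside rooms, all attacker actions have the same column. The oracle is thus valid, and it has two further properties.

- **(P1)** Its behavior depends on the instance only through revealed signs and disclosed fair actions. Given the past and all pointers, unrevealed signs remain independent and uniform.
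- **(P2)** Each revealed sign ends its search with conditional probability $1/2$. Given the past, processing one room in one round therefore reveals at most four signs in expectation.

**Lemma 5 (Traps are found slowly).** *With probability at least $11/16$, block $B_L$ is not exhausted within $T$ rounds.*

*Proof.* For $0\le p<L$, let $\mathsf{Run}_p$ be the $T$-round interaction in which only $B_1,\dots,B_p$ have fair actions. All runs share the same signs, pointers and defender randomness. The real interaction is $\mathsf{Run}_{L-1}$. Note that $\mathsf{Run}_p$ is independent of all pointers with index greater than $p$.

Let $\tau_p$ be the round in which $B_p$ is exhausted in $\mathsf{Run}_{p-1}$, or $\infty$ if this does not happen. Put $\tau_0=0$. By (P1), for $p<L$ the runs $\mathsf{Run}_p$ and $\mathsf{Run}_{p-1}$ agree until $B_p$ is exhausted.

Fix $p\in[L]$, and consider room $(p,j_p)$ in $\mathsf{Run}_{p-1}$.

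Let $X_p$ count its signs with door $j_{p-1}$ that are revealed before round $\tau_{p-1}$. We have $X_1=0$. For $p\ge2$, the same signs are revealed in $\mathsf{Run}_{p-2}$. The door $j_{p-1}$ is uniform and independent of that run and of $j_p$. By (P2),

$$\mathbb EX_p\le\frac{4T}m\le\iota,\qquad\text{where }\iota=\frac1{16(L+2)}.$$

Let $Y_p$ count the signs revealed in this room in rounds $t$ with $\tau_{p-1}\le t<\tau_{p-1}+w$. Whether a round lies in this range is determined before layer $p$ is processed in that round. So (P2) gives $\mathbb EY_p\le4w$.

If $\tau_p<\tau_{p-1}$, then $X_p\ge1$. Moreover, at most $(X_p+Y_p)/n$ blocks of this room with door $j_{p-1}$ are exhausted before round $\tau_{p-1}+w$. The group $u_p$ is uniform and independent of the run and of the other pointers. Hence

$$\Pr[\tau_p<\tau_{p-1}]\le\iota,\qquad \Pr[\tau_p<\tau_{p-1}+w]\le\frac{\iota+4w}{nG}\le\frac18+\iota .$$

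Suppose $\tau_L<\infty$ and no $p$ has $\tau_p<\tau_{p-1}$. Then $0=\tau_0\le\dots\le\tau_L\le Lw/2$. At least $L/2$ of the $L$ gaps must be shorter than $w$. A union bound and Markov's inequality give

$$\Pr[\tau_L<\infty]\le L\iota+2\Big(\frac18+\iota\Big)=\frac5{16}.\qquad∎$$

**Completing the proof.** Condition on the interaction, the defender's randomness and all pointers, and suppose $B_L$ is not exhausted. The output policy is now fixed. Choose an action in $B_L$ whose sign $\theta$ is unrevealed. By (P1), $\theta$ is uniform.

Consider the attack that uses this action in the starting room and the fair action in every trap. Play stays within these rooms, their corridors with doors $j_{p-1}$, exit $(0,1)$ and the terminals.

Suppose first that the starting action were replaced by its fair version. Take the function equal to $\pm1$ at the terminals and $0$ on the other listed states. By (5), it would satisfy the evaluation equation for every victim action. Every victim policy would then have centered value $0$.

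The sign $\theta$ only decides which absorbing terminal is entered. So the centered values for $\theta=1$ and $\theta=-1$ average to $0$. With conditional probability at least $1/2$, the output therefore has worst-case centered value at most $0$. By Lemma 4, its error on the original scale is then at least $\sigma/16>\delta$.

Averaged over the instance, the success probability is at most

$$\frac5{16}+\frac12\cdot\frac{11}{16}=\frac{21}{32}<\frac23 .$$

Some fixed instance satisfies the same bound. It has $O(Lm^2)=\mathrm{poly}(k,A)$ states. ∎

### A.4 Proof of Theorem 3

Here $F_\pi$ and $V_\pi$ refer to full control. Let $F_{\pi,\mu}$ be the evaluation operator of a fixed pair of policies, and let $V_{\pi,\mu}$ be its fixed point.

In a flexible round with reference $\mu$, the attacked value $U$ of $\pi$ satisfies

$$U=(1-\epsilon')F_{\pi,\mu}U+\epsilon'F_\pi U,\qquad V_\pi\le U\le V_{\pi,\mu}.$$

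The upper bound holds because the attacker may copy $\mu$. Since $F_{\pi,\mu}U\ge F_\pi U$, we have $U\ge F_\pi U=F_{\pi,\beta}U$. By monotonicity,

$$V_{\pi,\beta}\le F_\pi U\le F_\pi V_{\pi,\mu}\le V_\pi+\gamma\|V_{\pi,\mu}-V_\pi\|_\infty .$$

Thus taking $\beta$ as the next reference shrinks the gap by a factor $\gamma$, whatever $\epsilon'$ is.

Put $\zeta=\delta/(2H^2)$, and run Algorithm 1 for accuracy $\delta/2$ with two changes.

First, begin each phase with $\lceil H\log(1/\zeta)\rceil$ reference updates, and then hold the reference fixed. The remaining rounds of the phase share one computable vector $U$ with $V_\pi\le U\le V_\pi+\zeta$. They return exactly greedy actions at $U$, and we use this $U$ in step 2.

Second, in step 3 give $\pi_s$ the score $(F_\pi U)(s)$, which is determined by the column of $\beta(s)$.

The vector of best scores is $W=F_{\pi'}U$, and

$$W\ge F_\pi U\ge V_\pi\ge U-\zeta .$$

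Hence $F_{\pi'}^{j+1}U\ge F_{\pi'}^jU-\gamma^j\zeta$ for all $j\ge0$, which gives $V_{\pi'}\ge W-H\zeta$.

Inequality (2) still holds, and $\varphi(U)\ge\varphi(V_\pi)$. So recursion (3), with $\delta/2$ in place of $\delta$, gains only an additive term $H\zeta$. The final error is at most $\delta/2+H^2\zeta=\delta$. Multiplying the phase length by the number of phases gives the stated bound. ∎

### A.5 Proof of Proposition 2

Put $\zeta=\delta/(2H)$ and $M=\lceil H\log(1/\zeta)\rceil$. We run Algorithm 1 for accuracy $\delta/2$. One stationary round at the start of each phase gives $U=V_\pi$.

Replace each submission $(x,\pi)$ by stationary rounds on $\pi^0,\dots,\pi^M$, where $\pi^0=x$. Write $V^j=V_{\pi^j}$. To obtain $\pi^{j+1}$ from $\pi^j$, *reset* the policy to $\pi_s$ at every state with $V^j(s)<U(s)-\gamma^{j+1}$.

We claim that $V^j\ge U-\gamma^j$. This is clear for $j=0$. Assume it for $j$, and let $Y=\max\{V^j,U-\gamma^{j+1}\}$.

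- At a state that is not reset, $(F_{\pi^{j+1}}Y)(s)\ge V^j(s)=Y(s)$.
- At a reset state, $(F_{\pi^{j+1}}Y)(s)\ge(F_\pi(U-\gamma^j))(s)=U(s)-\gamma^{j+1}=Y(s)$.

So $V^{j+1}\ge Y$, which proves the claim.

For each state $s$, let $j\le M$ be the last round that begins before $s$ has been reset, and let $b$ be the action returned there. The claim gives

$$\langle x_s,Q_{s,b}(U)\rangle\le\langle x_s,Q_{s,b}(V^j)\rangle+\gamma^{j+1}=V^j(s)+\gamma^{j+1}.$$

If $j<M$, the right side is less than $U(s)$. If $j=M$, it is at most $V^M(s)+\zeta$. Use $Q_{s,b}(U)$ in the multiplicative update.

At the end of the phase, apply Lemma 1 to $\pi$ and all the policies $\pi^M$, scored by their worst-case values. The resulting $\pi'$ satisfies $\langle x^t_s,q^t_s\rangle\le V_{\pi'}(s)+\zeta$ for all $s$ and $t$. By (2), recursion (3) holds with $\delta/2$ in place of $\delta$ and an additive term $\zeta$. The final error is at most $\delta/2+H\zeta=\delta$. The number of rounds grows by a factor $O(H\log(H/\delta))$. ∎
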